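# Near-Optimal Rounding onto Constant Modulus Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme point pursuit (EXPP) relaxes a constant modulus (CM) constraint to its convex hull, then returns to the CM set by gradually raising a negative square penalty. We ask how good a CM point can be recovered from the relaxation. Our benchmark is the hereditary rounding error, which determines the worst-case relaxation gap. For smooth objectives, we show that the EXPP homotopy attains this benchmark up to a logarithmic factor on every CM set. For objectives that are Lipschitz in an arbitrary norm, we give a randomized method with a logarithmic factor on unit-modulus vectors, orthogonal matrices, projection matrices, and all other sets satisfying a dimension condition. The volume bounds of discrepancy theory fail on these continuous sets, and we replace them by a growth estimate for algebraic sets. For $n\times r$ semi-orthogonal matrices, the best factor achievable with polynomially many norm evaluations is shown to be $\sqrt{n-r+1}$, up to logarithms.

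**Keywords:** constant modulus optimization, homotopy optimization, hereditary discrepancy, rounding, semi-orthogonal matrices

## 1 Introduction

Constant envelope precoding, phase-only beamforming and several forms of principal component analysis require minimizing a function over a set whose points all have the same Euclidean norm. Liu, Liu, Ma, Shao and So [1, 2] gave a unified treatment of such CM problems. Their EXPP formulation minimizes $f(x)-\lambda\|x\|_2^2$ over the convex hull of the CM set, and they proved broad conditions under which it is exact for large $\lambda$.

Exactness concerns the minimizers of a non-convex problem, and it does not say what an algorithm will find. In practice one starts from the convex relaxation and follows local minimizers as $\lambda$ grows [1, 3]. This homotopy is supported in [1] by empirical evidence only.

This paper asks how much must be lost in passing from the convex hull to the CM set. Let $\Delta$ be the largest distance, in a norm suited to $f$, from a point of the hull to the nearest CM point on the same face. Some objectives force a loss of this size, even with unlimited computation. We obtain three results.

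1. On every CM set, the EXPP homotopy matches the benchmark for smooth objectives up to a logarithmic factor (Theorem 1).
2. In every norm, a CM point within $O(\log N)\Delta$ can be found, where $N$ is the ambient dimension, if the CM set is *thin* (Theorem 2). Unit-modulus vectors, orthogonal matrices and projection matrices are thin.
3. For $n\times r$ semi-orthogonal matrices, the factor is $\sqrt{n-r+1}$ up to logarithms, and no algorithm with polynomially many norm evaluations can do better (Theorems 3 and 4).

The closest earlier work is in discrepancy theory; see [4] for an account. On the hypercube, $\Delta$ is within a factor of two of the hereditary discrepancy [5]. Bansal [6] attained it up to logarithmic factors in the $\ell_\infty$ norm, and Larsen [7] did so in the $\ell_2$ norm. Our proof of Theorem 1 is related to Larsen's eigenvector walk and to the second-order walk in [8].

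Dadush, Nikolov, Talwar and Tomczak-Jaegermann [9] obtained the factor $O(\log N)$ on the hypercube in every norm, by combining a volume lower bound with Rothvoss's algorithm [10]. Random linear objectives were used in [11], and covering numbers of polar bodies in [12]. Discrepancy-based rounding on matroid polytopes appears in [13, 14], and face-preserving rounding was formalized in [15, 16]. For matrix constraints there are guarantees that depend on the number of linear measurements [17]. We are not aware of an earlier guarantee relative to the optimal rounding error on a continuous CM set.

Section 2 states the problem. Section 3 analyzes the homotopy, Section 4 treats arbitrary norms, and Section 5 treats semi-orthogonal matrices. Section 6 concludes.

### 1.1 Notation

The symbol $\|\cdot\|$ denotes a fixed seminorm on $\mathbb R^N$, and $\|\cdot\|_2$ denotes the Euclidean norm. Complex vectors and matrices are regarded as real vectors, and the Euclidean norm of a matrix is written $\|\cdot\|_{\rm F}$. The letter $c$ denotes positive absolute constants that may change between occurrences. A convex body $\mathcal G$ has volume $|\mathcal G|$ and polar $\mathcal G^\circ$.

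For a compact convex set $\mathcal G$ and $x\in\mathcal G$, define the subspace
$$\mathcal T_{\mathcal G}(x)=\{u\mid x\pm su\in\mathcal G\text{ for some }s>0\}.$$
We omit the subscript when $\mathcal G={\rm conv}(\mathcal V)$. The smallest face of ${\rm conv}(\mathcal V)$ containing $x$ is $\mathcal F(x)={\rm conv}(\mathcal V)\cap(x+\mathcal T(x))$, and its dimension is $d(x)$. Note that $d(x)=0$ implies $x\in\mathcal V$.

## 2 Problem Statement

### 2.1 The Problem

Let $\mathcal V\subset\mathbb R^N$ be non-empty and closed, with $\|v\|_2^2=C>0$ for all $v\in\mathcal V$. We want to minimize $f$ over $\mathcal V$. Write
$$f_{\rm rel}=\min_{x\in{\rm conv}(\mathcal V)}f(x),\qquad {\rm gap}(f)=\min_{v\in\mathcal V}f(v)-f_{\rm rel}.$$
The following sets are our main examples.

1. *Binary sets:* subsets of $\{-1,1\}^N$, and subsets of $\{0,1\}^N$ with a fixed number of ones. These include the selection, permutation and assignment sets of [1].

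2. *Phase sets:* vectors in $\mathbb C^n$ with unit-modulus entries, whose phases are either free or restricted to $m$ equally spaced values (MPSK).

3. *Semi-orthogonal matrices:* $\mathcal S^{n,r}=\{X\in\mathbb R^{n\times r}\mid X^\top X=I\}$. The hull is the unit spectral norm ball. If $X$ has exactly $j$ singular values below one, then
$$\mathcal F(X)=\{U_1V_1^\top+U_0YV_0^\top\mid Y\in\mathbb R^{(n-r+j)\times j},\ \sigma_1(Y)\le1\}.\tag{1}$$
Here $U_1,V_1$ contain the singular vectors for the singular value one, and $U_0,V_0$ are orthonormal complements.

4. *Projection matrices:* the $n\times n$ orthogonal projections of rank $r$. Each face of positive dimension is a copy of $\{Y\mid 0\preceq Y\preceq I_j,\ {\rm tr}(Y)=s\}$ for integers $0<s<j$.

5. *Cartesian products* of the above.

### 2.2 The Benchmark

**Definition 1.** The *hereditary rounding error* of $\mathcal V$ in the seminorm $\|\cdot\|$ is
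$$\Delta=\sup_{x\in{\rm conv}(\mathcal V)}\ \min_{v\in\mathcal V\cap\mathcal F(x)}\|v-x\|.$$

The following result explains this choice. Its first assertion is close to an argument in [16].

**Proposition 1.**

(a) Let $f(x)=f_0(x)+\ell^\top x$, where $f_0$ is convex and $K$-Lipschitz in $\|\cdot\|$. If $x$ minimizes $f$ over ${\rm conv}(\mathcal V)$, then
$$f(v)\le f_{\rm rel}+2K\|v-x\|\qquad\text{for all }v\in\mathcal F(x).\tag{2}$$
The supremum of ${\rm gap}(f)$ over all such $f$ lies between $K\Delta$ and $2K\Delta$.

(b) If $\|u\|=\|Hu\|_2$, the supremum of ${\rm gap}(f)$ over all $f(x)=\|Hx\|_2^2+\ell^\top x$ equals $\Delta^2$.

*Proof of Proposition 1:* For small $s>0$, the point $x-s(v-x)$ is feasible. Optimality of $x$ therefore gives $\ell^\top(v-x)\le K\|v-x\|$, and (2) follows. In (b), the gradient at a relaxed minimizer $x$ is orthogonal to $\mathcal T(x)$, so $f(v)=f_{\rm rel}+\|v-x\|^2$ on $\mathcal F(x)$. This proves both upper bounds.

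For the lower bounds, fix any $x\in{\rm conv}(\mathcal V)$. Let $\phi=K\|\cdot-x\|$ in (a) and $\phi=\|\cdot-x\|^2$ in (b), and let $h$ be the minimum of $\phi$ on $\mathcal V\cap\mathcal F(x)$. A convex combination of points of $\mathcal V$ that equals $x$ uses only points of $\mathcal F(x)$. Hence, for $h'<h$, the point $(x,h')$ lies strictly below the compact set ${\rm conv}\{(v,\phi(v))\mid v\in\mathcal V\}$. Strict separation gives an $\ell$ with $\phi(v)+\ell^\top(v-x)>h'$ on $\mathcal V$. The objective $\phi+\ell^\top(\cdot)$ thus has gap greater than $h'$. ∎

### 2.3 Remarks

One cannot hope to compete with the optimum of each individual instance. Already on the hypercube, it is NP-hard to distinguish discrepancy zero from discrepancy of order $\sqrt N$ [18].

Our algorithms do not need to know $\Delta$. In Sections 4 and 5, the seminorm is accessed by evaluation, and a number $R>0$ with $\|u\|\le R\|u\|_2$ is given. We use three primitives: convex minimization, sampling from a log-concave density, and finding $\mathcal T(x)$. Given a tolerance $\varepsilon>0$, we call an algorithm *efficient* if its number of primitive calls and linear algebra operations is polynomial in $N$ and $\ln(2+R\sqrt C/\varepsilon)$. Appendix C shows that the standard approximate versions of the primitives suffice for our examples.

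## 3 Guarantees by Concavification

This section studies the homotopy applied to
$$F_\lambda(x)=f(x)+\lambda(C-\|x\|_2^2),$$
which is the EXPP objective up to a constant. We begin with an example and then treat general CM sets.

### 3.1 Example: Binary Least Squares

Let $\mathcal V=\{-1,1\}^N$, $f(x)=\|y-Hx\|_2^2$ and $\|u\|=\|Hu\|_2$. Suppose that $x$ is a local minimizer of $F_\lambda$, and let $S$ index its fractional coordinates. Second-order optimality gives $\|Hu\|_2^2\ge\lambda\|u\|_2^2$ for every $u$ supported on $S$. Definition 1, applied at the center of $\mathcal F(x)$, supplies a sign vector $u$ on $S$ with $\|Hu\|_2\le\Delta$. Hence $\lambda|S|\le\Delta^2$.

The penalty paid at $x$ is therefore at most $\Delta^2$, and doubling $\lambda$ raises the objective by at most that amount. Only about $\log_2N$ doublings matter.

### 3.2 The Homotopy for General CM Problems

Define the radius of a face by ${\rm rad}(\mathcal F)^2=C-\min_{x\in\mathcal F}\|x\|_2^2$. Let $\delta$ be the infimum of the radii of the faces of positive dimension. The constant modulus property provides a substitute for the sign vector above.

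**Lemma 1.** For every $x\in{\rm conv}(\mathcal V)$, there is a $u\in\mathcal T(x)$ with $\|u\|_2={\rm rad}(\mathcal F(x))$ and $\|u\|\le\Delta$.

*Proof of Lemma 1:* Let $z$ be the point of least Euclidean norm in $\mathcal F(x)$. Since $\mathcal F(z)\subseteq\mathcal F(x)$, the vector $z$ is orthogonal to $\mathcal T(z)$. Choose $v\in\mathcal V\cap\mathcal F(z)$ with $\|v-z\|\le\Delta$. Then $\|v-z\|_2^2=C-\|z\|_2^2$, so $u=v-z$ has the required properties. ∎

**Assumption 1.** The function $f$ is twice continuously differentiable, and $u^\top\nabla^2f(x)u\le L\|u\|^2$ for all $u$ and all $x\in{\rm conv}(\mathcal V)$.

Let $L_2$ bound the eigenvalues of $\nabla^2f$ on the hull. Take $\lambda_1>0$ and $\lambda_{j+1}=2\lambda_j$. We call $x^0,x^1,\ldots\in{\rm conv}(\mathcal V)$ a *homotopy sequence* if, for every $j\ge1$,
$$F_{\lambda_j}(x^j)\le F_{\lambda_j}(x^{j-1}),\tag{3}$$
$$u^\top\nabla^2f(x^j)u\ge\lambda_j\|u\|_2^2\qquad\text{for all }u\in\mathcal T(x^j).\tag{4}$$
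A local minimizer of $F_{\lambda_j}$ satisfies (4) even with $2\lambda_j$ on the right. Thus Algorithm 1 of [1], with this schedule and any descent method that ends at local minimizers, produces a homotopy sequence.

**Theorem 1.** Let $\mathcal V$ be any CM set, and suppose that Assumption 1 holds. Every homotopy sequence has $x^J\in\mathcal V$ once $\lambda_J>L_2$ or $\lambda_J\delta^2>L\Delta^2$. Moreover, for every $J\ge1$,
$$f(x^J)\le f(x^0)+\lambda_1C+L\Delta^2\min\Big\{J-1,\ 3+\log_2\frac C{\delta^2}\Big\}.$$

*Proof of Theorem 1:* Put $\Gamma=L\Delta^2$. Inserting the vector of Lemma 1 into (4) gives
$$\lambda_j\,{\rm rad}(\mathcal F(x^j))^2\le\Gamma.\tag{5}$$
If $\lambda_j\delta^2>\Gamma$, this forces $d(x^j)=0$. If $\lambda_j>L_2$, then (4) forces the same conclusion.

Let $p_j=\lambda_j(C-\|x^j\|_2^2)$. By (3), we have $F_{\lambda_1}(x^1)\le f(x^0)+\lambda_1C$ and $F_{\lambda_{j+1}}(x^{j+1})\le F_{\lambda_j}(x^j)+p_j$. Hence
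$$f(x^J)\le f(x^0)+\lambda_1C+\sum_{j<J}p_j.$$
By (5), $p_j\le\min\{\lambda_jC,\Gamma\}$. The terms with $\lambda_jC\le\Gamma$ sum to at most $2\Gamma$, and those with $\lambda_j\delta^2>\Gamma$ vanish. At most $1+\log_2(C/\delta^2)$ terms remain. ∎

### 3.3 Consequences and Further Remarks

A face containing two CM points at distance $2s$ has radius at least $s$. This gives the following bounds.

| CM set | Upper bound on $C/\delta^2$ |
|---|---|
| Binary | $2N$ |
| MPSK | $n/\sin^2(\pi/m)$ |
| Unit-modulus | $n$ |
| Semi-orthogonal | $r$ |
| Projections of rank $r$ | $2r$ |

For a convex quadratic $f$, take $x^0$ to be a relaxed minimizer and $\lambda_1$ small. Proposition 1(b) then shows that the homotopy is within $O(\log(2C/\delta^2))$ of the worst-case gap.

Next consider the precoding objective $f(x)=\max_{i\le m}(a_i^\top x+b_i)$, with $\|u\|=\max_i|a_i^\top u|$. Its log-sum-exp smoothing with parameter $\mu$ has $L=1/\mu$ and exceeds $f$ by at most $\mu\ln m$. The best choice of $\mu$ gives an excess of
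$$O\Big(\Delta\sqrt{\log m\,\log(2C/\delta^2)}\Big).$$
On the hypercube this is the guarantee of Bansal's algorithm. Here it holds, for instance, for constant envelope precoding as well.

Condition (4) is easy to enforce. If it fails, an eigenvector computation gives a unit $u\in\mathcal T(x)$ with $u^\top\nabla^2F_\lambda(x)u<-\lambda$. Choose its sign so that $u^\top\nabla F_\lambda(x)\le0$. For quadratic $f$, we can descend along $u$ to the boundary of the face, and this can happen at most $N$ times in a row. If $\nabla^2f$ is $M$-Lipschitz, a step of length at most $\lambda/M$ either descends to the boundary or lowers $F_\lambda$ by at least $\lambda^3/(3M^2)$.

## 4 Guarantees in Arbitrary Norms

Without smoothness the homotopy can stall. For $f(x)=|x|$ on $[-1,1]$, the origin is a local minimizer for every $\lambda$. In this section we replace the concave penalty by a random linear term. We first give an example and state the result, and then analyze the random step.

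### 4.1 Example: The Unit Circle

A $k$-dimensional face of the hypercube has $2^k$ vertices, so it is covered by $2^k$ balls of radius $\Delta$. This is the source of the volume lower bound used in [9].

Nothing similar holds for the unit circle. Take $\|u\|=|\Re(u)|+\gamma|\Im(u)|$ with $\gamma$ small. Moving vertically shows that $\Delta\le\gamma$, yet covering the disc takes on the order of $1/\gamma$ balls of radius $\gamma$.

A growth rate does survive. The part of the disc inside a ball of radius $t\gamma$ needs only $O(t)$ balls of radius $\gamma$, whereas the whole ball needs on the order of $t^2$. We will show that such a deficit in the exponent is enough.

### 4.2 Thin CM Sets

**Definition 2.** Let $0\le\theta<1$. The set $\mathcal V$ is *$(\theta,D)$-thin* if, for every face $\mathcal F$ of its hull, $\mathcal V\cap\mathcal F$ lies in a real algebraic subset of the affine hull of $\mathcal F$ that has dimension at most $\theta\dim\mathcal F$ and is defined by polynomials of degree at most $D$.

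The following sets are $(1/2,2)$-thin.

1. *Binary sets.* The equations $x_i^2=1$, or $x_i^2=x_i$, define a finite set.
2. *Phase sets,* for every $m$. A face is a product of points, edges and two-dimensional factors. The equations $|x_i|^2=1$ leave one dimension for each two-dimensional factor.
3. *Orthogonal matrices.* For $n=r$, the face (1) has dimension $j^2$, and $Y^\top Y=I$ leaves dimension $j(j-1)/2$.
4. *Projection matrices.* The face has dimension $j(j+1)/2-1$ with $j\ge2$, and $Y^2=Y$ leaves dimension $s(j-s)\le j^2/4$.
5. *Cartesian products* of these sets.

**Theorem 2.** Let $\mathcal V$ be $(\theta,D)$-thin, with $\theta$ and $D$ fixed. There is an efficient randomized algorithm that, given any seminorm and any $x\in{\rm conv}(\mathcal V)$, returns with probability at least $0.9$ a point $v\in\mathcal V\cap\mathcal F(x)$ with
$$\|v-x\|\le c_{\theta,D}\ln(2N)\,(\Delta+\varepsilon).$$
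The constant depends only on $\theta$ and $D$.

By (2), rounding a relaxed minimizer gives $f(v)\le f_{\rm rel}+O(\log N)K(\Delta+\varepsilon)$ for every objective in Proposition 1(a).

### 4.3 The Random Step

We first regularize the seminorm. Put $\eta=\varepsilon/(2\sqrt C)$ and
$$\psi(u)=\min_w\{\|w\|^2+R^2\|u-w\|_2^2\}+\eta^2\|u\|_2^2.$$
The first term is a Moreau envelope. Hence $\psi$ is even, strongly convex and homogeneous of degree two, and it has a Lipschitz gradient. The norm $\|u\|_\psi=\sqrt{\psi(u)}$ satisfies
$$\|u\|/\sqrt2\le\|u\|_\psi\le\|u\|+\eta\|u\|_2.$$
In this norm, the hereditary rounding error is at most $\Delta_\varepsilon=\Delta+\varepsilon$, and the hull has diameter at most $\bar\rho=2R\sqrt C+\varepsilon$. From now on, balls and diameters refer to $\|\cdot\|_\psi$ unless stated otherwise.

Fix $x\in{\rm conv}(\mathcal V)$ and a subspace $\mathcal E\subseteq\mathcal T(x)$ of dimension $k\ge1$. Define
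$$\mathcal G=\{u\in\mathcal E\mid x+u\in{\rm conv}(\mathcal V)\},\qquad \mathcal G_\sigma=\{u\in\mathcal G\mid\|u\|_\psi\le\sigma\}.$$
Both are convex bodies in $\mathcal E$ with the origin in their interior. For a scale $\sigma>0$ and $g\in\mathcal E$, let
$$\varphi_\sigma(g)=\max_{u\in\mathcal G}\Big\{g^\top u-\frac k{\sigma^2}\psi(u)\Big\},\qquad Z(\sigma)=\int_{\mathcal E}e^{-\varphi_\sigma(g)}\,dg,$$
and let $u(g)$ be the maximizer. A *step at scale $\sigma$* draws $g$ from the log-concave density $e^{-\varphi_\sigma}/Z(\sigma)$ and returns $x+u(g)$.

The law of $u(g)$ is the moment measure of $\varphi_\sigma$ in the sense of [19]. The next lemma relates it to face dimensions. It is in the spirit of the degrees-of-freedom formula for projections onto polyhedra [20], but it allows curved boundaries.

**Lemma 2.** A step at scale $\sigma$ satisfies
$$\mathbb E\dim\mathcal T_{\mathcal G}(u(g))\ \le\ \frac{2k}{\sigma^2}\,\mathbb E\,\psi(u(g))\ =\ -\sigma\frac{d}{d\sigma}\ln Z(\sigma)\ \le\ k.$$

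*Proof of Lemma 2:* The equality follows by differentiating under the integral, since $\partial_\sigma\varphi_\sigma=2k\psi(u(g))/\sigma^3$.

Put $\tau=k/\sigma^2$ and $b(g)=\tau\nabla\psi(u(g))$, with gradients taken in $\mathcal E$. By strong convexity, $u=\nabla\varphi_\sigma$ is Lipschitz, and so is $b$. The optimality condition says that $g-b(g)$ lies in the normal cone of $\mathcal G$ at $u(g)$.

The density decays exponentially. Integration by parts therefore gives $\mathbb E\,{\rm div}(\xi)=\mathbb E\,\xi^\top u$ for every Lipschitz vector field $\xi$. Taking $\xi=g$ and $\xi=b$, and using the homogeneity of $\psi$, we get
$$\mathbb E\,g^\top u=k,\qquad \mathbb E\,{\rm div}(b)=\mathbb E\,b^\top u=2\tau\,\mathbb E\,\psi(u).$$
Since $0\in\mathcal G$, we have $(g-b)^\top u\ge0$. This proves the last inequality of the lemma.

It remains to show that ${\rm div}(b)\ge\dim\mathcal T_{\mathcal G}(u)$ almost everywhere. Fix a $g$ at which $u$ and $b$ are differentiable, with Jacobians $J$ and $B$. The matrix $J$ is symmetric positive semidefinite. Monotonicity of $\nabla\psi$ gives $h^\top JBh\ge0$ for real $h$, and its Lipschitz continuity gives $Bh=0$ whenever $Jh=0$.

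Suppose that $Bh=\mu h$ for a nonzero complex vector $h$. Then $\Re(\mu)\,h^*Jh=\Re(h^*JBh)\ge0$. If $h^*Jh=0$, then $Jh=0$ and so $\mu=0$. Thus every eigenvalue of $B$ has non-negative real part.

Now take $w\in\mathcal T_{\mathcal G}(u)$. For small $s>0$, the vector $g-b$ is also normal to $\mathcal G$ at $u+sw$. Hence the point $g_s=g-b+\tau\nabla\psi(u+sw)$ satisfies
$$u(g_s)=u+sw,\qquad b(g_s)-b(g)=g_s-g.$$
The quotients $(g_s-g)/s$ are bounded, and any limit point $h$ as $s\to0$ satisfies $Jh=w$ and $Bh=h$. It follows that $\dim\ker(B-I)\ge\dim\mathcal T_{\mathcal G}(u)$. The other eigenvalues contribute non-negatively to the trace, so ${\rm tr}(B)\ge\dim\mathcal T_{\mathcal G}(u)$. ∎

Lemma 2 says that a step reaches a small face at any scale where $Z$ varies slowly. The variation of $Z$ is controlled by covering numbers.

**Lemma 3.** There is an absolute constant $c_1\ge e$ with the following property. If $t\ge1$ and $\mathcal G_{t\rho}$ is covered by $M$ sets of diameter at most $\rho$, then $Z(\rho)\le c_1^kM\,Z(t\rho)$.

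The proof is given in Appendix A. The two lemmas combine as follows.

**Proposition 2.** Fix $a\ge1$ and $0\le\theta<1$. Suppose that, for some possibly unknown $\rho\ge\varepsilon/N$ and every $t\ge1$, the set $\mathcal G_{t\rho}$ is covered by at most $a^kt^{\theta k}$ sets of diameter at most $\rho$. Then one can efficiently find, with probability at least $1-1/(40N)$, a point $x'\in\mathcal F(x)$ with
$$d(x')\le d(x)-\frac{1-\theta}4k,\qquad \|x'-x\|_\psi\le c_{a,\theta}\,\rho.\tag{6}$$

*Proof of Proposition 2:* We may assume $\rho\le\bar\rho$, since the hypothesis holds for $\bar\rho$. Let $t=(c_1a)^{2/(1-\theta)}$. Lemmas 2 and 3 give
$$\int_\rho^{t\rho}\mathbb E\dim\mathcal T_{\mathcal G}(u)\,\frac{d\sigma}\sigma\le\ln\frac{Z(\rho)}{Z(t\rho)}\le k\ln(c_1a)+\theta k\ln t=\frac{1+\theta}2k\ln t.$$

Suppose first that $\ln\sigma$ is uniform on $[\ln\rho,\ln(t\rho)]$. By Markov's inequality, $\dim\mathcal T_{\mathcal G}(u)\le(3+\theta)k/4$ with probability at least $(1-\theta)/4$. Lemma 2 also gives $\mathbb E\,\psi(u)\le t^2\rho^2/2$. Hence $\psi(u)>4t^2\rho^2/(1-\theta)$ with probability at most $(1-\theta)/8$.

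We have $\mathcal T_{\mathcal G}(u)=\mathcal T(x+u)\cap\mathcal E$, and both subspaces on the right lie in $\mathcal T(x)$. Therefore
$$d(x)-d(x+u)\ge k-\dim\mathcal T_{\mathcal G}(u).$$
Thus $x'=x+u$ satisfies (6), with $c_{a,\theta}=2t/\sqrt{1-\theta}$, with probability at least $(1-\theta)/8$.

As $\rho$ is unknown, we draw $\ln\sigma$ uniformly from $[\ln(\varepsilon/N),\ln(t\bar\rho)]$. It falls in the interval above with probability at least $1/\ln(eN\bar\rho/\varepsilon)$. We make $c(1-\theta)^{-1}\ln(2N)\ln(eN\bar\rho/\varepsilon)$ independent trials. Among the outcomes that satisfy the dimension bound in (6), we keep the one nearest to $x$. ∎

### 4.4 Proof of Theorem 2

Thinness enters through the following lemma, which is proved in Appendix B.

**Lemma 4.** Let $\mathcal W\subseteq\mathbb R^k$ be a real algebraic set of dimension at most $d<k$, defined by polynomials of degree at most $D$. For every norm and every $t\ge1$, the part of $\mathcal W$ in any ball of radius $t$ is covered by at most $(cD)^kt^d$ balls of radius one.

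Let $x$ be the current point, with $k=d(x)\ge1$. Take $\mathcal E=\mathcal T(x)$ and $\rho=4\Delta_\varepsilon$, and let $\mathcal W$ be the algebraic set of Definition 2 for the face $\mathcal F(x)$.

Every point of $x+\mathcal G_{t\rho}$ is within $\Delta_\varepsilon$ of a point of $\mathcal W$, and that point is within $5t\Delta_\varepsilon$ of $x$. By Lemma 4, these points of $\mathcal W$ are covered by $(cD)^k(5t)^{\theta k}$ balls of radius $\Delta_\varepsilon$. Doubling the radii covers $x+\mathcal G_{t\rho}$ by sets of diameter at most $\rho$.

Proposition 2 therefore applies with $a=cD$. It multiplies the face dimension by at most $(3+\theta)/4$ and moves the point by at most $c_{\theta,D}\Delta_\varepsilon$. After $O(\ln(2N)/(1-\theta))$ rounds, and never more than $N$, the dimension is zero. The triangle inequality and a union bound complete the proof. ∎

## 5 Semi-Orthogonal Matrices

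The hull of $\mathcal S^{n,r}$ has faces that are Euclidean balls of dimension
$$p=n-r+1,$$
and their entire boundaries consist of CM points. The set is therefore not uniformly thin when $p$ is large. The next two theorems determine the price.

**Theorem 3.** For $\mathcal V=\mathcal S^{n,r}$, the conclusion of Theorem 2 holds with the bound
$$\|V-X\|\le c\big(\ln(2n)+\sqrt p\,\ln^3(2p)\big)(\Delta+\varepsilon).$$

**Theorem 4.** Consider any randomized algorithm that evaluates the seminorm at most $Q$ times and returns $V\in\mathcal S^{n,r}$. There is a seminorm with $R=1$ and
$$\Delta\le\sqrt{2\ln(4Q+4)/p}$$
for which the objective $f(X)=\|X\|+\sum_{l<r}(1-x_{ll})$ has $f(V)-f_{\rm rel}\ge1/2$ with probability at least $1/2$.

In view of (2), the best factor achievable with polynomially many evaluations is $\sqrt p$, up to logarithmic factors.

### 5.1 Proof of Theorem 3

Write $q=n-r$. The face (1) has dimension $d=j(q+j)$, and the equation $Y^\top Y=I$ removes $j(j+1)/2$ dimensions. While $j>q$, the condition of Definition 2 thus holds for this face with $\theta=3/4$. The rounds of Section 4.4 bring us to $j\le q$ at a total cost of $c\ln(2n)\Delta_\varepsilon$.

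Assume now that $1\le j\le q$, so that $d\le2q^2$. Identify $\mathcal T(X)$ with $\mathbb R^{(q+j)\times j}$ through (1). Let $\mathcal B$ be the unit ball of $\|\cdot\|_\psi$ in this space, and let $g$ be a standard Gaussian vector in it. We will find a subspace on which Proposition 2 applies with $\theta=0$.

*Step 1: the ball is wide.* We claim that
$$\omega:=\mathbb E\max_{Y\in\mathcal B}\langle g,Y\rangle\ge c\,j^{3/2}/\Delta_\varepsilon.\tag{7}$$
Let $P$ be an orthogonal projection of $\mathbb R^j$. Consider the point of (1) whose parameter $Y_0$ is $I-P$ padded with zero rows. Every CM point $Y'$ in its face satisfies $Y'-Y_0=Y'P$. Definition 1 therefore gives a matrix $Y_P\in\Delta_\varepsilon\mathcal B$ with $Y_P^\top Y_P=P$.

These matrices have spectral norm at most one, so $\|P-P'\|_{\rm F}\le2\|Y_P-Y_{P'}\|_{\rm F}$. Let $S$ be the symmetric part of a $j\times j$ standard Gaussian matrix. The Sudakov–Fernique comparison inequality gives
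$$\omega\Delta_\varepsilon\ge\tfrac12\,\mathbb E\max_P\langle S,P\rangle=\tfrac14\,\mathbb E\|S\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. We have $(\mathbb E\|S\|_{\rm F})^2\le\mathbb E\|S\|_*\,\mathbb E\,\sigma_1(S)$, together with $\mathbb E\|S\|_{\rm F}\ge cj$ and $\mathbb E\,\sigma_1(S)\le2\sqrt j$. This proves (7).

*Step 2: finding the subspace.* We use Pisier's $K$-convexity theorem [21, Chapter 2] in the following form. If $y(\cdot)$ is a measurable map into the unit ball of a $d$-dimensional normed space and $A=\mathbb E[y(g)g^\top]$, then the expected norm of $Ag$ is at most $c\ln(2d)$.

Let $y(g)$ maximize $\langle g,\cdot\rangle$ over $\mathcal B$. Draw $m=26d^2$ independent Gaussian vectors $g_l$ and form
$$\hat A=\frac1m\sum_l y(g_l)g_l^\top.$$
By John's theorem, there is a Hilbert norm with $\|\cdot\|_H\le\|\cdot\|_\psi\le\sqrt d\,\|\cdot\|_H$. For an independent $g$, a variance calculation gives $\mathbb E\|(\hat A-A)g\|_H^2\le d/m$. Hence $\mathbb E\|(\hat A-A)g\|_\psi\le1$.

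The trace of $\hat A$ is an average of $m$ independent variables with mean $\omega$. By the Gaussian Poincaré inequality, each has variance at most $\max_{Y\in\mathcal B}\|Y\|_{\rm F}^2\le\pi\omega^2/2$. Markov's and Chebyshev's inequalities now show that, with probability at least $1/2$,
$$\mathbb E_g\|\hat Ag\|_\psi\le c\ln(2d),\qquad {\rm tr}(\hat A)\ge\omega/2.\tag{8}$$

Assume (8). Choose $k$ to maximize $k\,\sigma_k(\hat A)$. The trace is at most the sum of the singular values, so
$$k\,\sigma_k(\hat A)\ge\frac{\omega}{2(1+\ln d)}.$$
Let $\mathcal E$ be the span of the first $k$ left singular vectors, and let $g_{\mathcal E}$ be a standard Gaussian vector in $\mathcal E$. The vector $\hat Ag$ is distributed as $\sigma_k(\hat A)g_{\mathcal E}$ plus an independent centered Gaussian vector. Jensen's inequality, (7) and (8) give
$$\mathbb E\|g_{\mathcal E}\|_\psi\le c\,k\,j^{-3/2}\ln^2(2d)\,\Delta_\varepsilon.\tag{9}$$

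*Step 3: moving in the subspace.* The dual Sudakov inequality [22] states that the Euclidean unit ball of $\mathcal E$ is covered by at most $\exp(c(\mathbb E\|g_{\mathcal E}\|_\psi)^2/s^2)$ balls of radius $s$. The set $\mathcal G$ lies in the Euclidean ball of radius $2\sqrt j$. By (9), it is covered by $e^k$ sets of diameter at most
$$\rho=c\,\frac{\sqrt k}{j}\ln^2(2d)\,\Delta_\varepsilon,$$
where $c$ is taken large enough that $\rho\ge\varepsilon/N$. Proposition 2, with $a=e$ and $\theta=0$, gives a point $X'$ within $c\rho$ of $X$ with $d(X')\le d-k/4$.

Suppose that $X'$ has $j-s$ singular values below one. The drop in dimension is $s(q+2j-s)\le3qs$. Hence $s\ge1$ and $s\ge k/(12q)$, which together give $\sqrt k\le s\sqrt{12q}$. Therefore
$$\|X'-X\|_\psi\le c\sqrt q\,\ln^2(2q)\,\frac sj\,\Delta_\varepsilon.\tag{10}$$

We repeat Steps 2 and 3 $O(\ln(2N))$ times. Among the outcomes with $s\ge1$, we keep the one that minimizes $\|X'-X\|_\psi/s$. It satisfies (10) with probability at least $1-1/(20N)$. We then continue from $X'$ until $j=0$. Over all rounds, the ratios $s/j$ sum to at most $1+\ln q$, and the theorem follows. ∎

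### 5.2 Proof of Theorem 4

We hide one cheap direction, as in the lower bounds for computing diameters in [23]. Put $\gamma=\sqrt{2\ln(4Q+4)/p}$. Let $\Pi$ select the last $p$ coordinates of $\mathbb R^n$. For a unit vector $w\in\mathbb R^p$, define
$$\|X\|=\min_{s\in\mathbb R}\big\{\|\Pi Xe_r-sw\|_2+\gamma|s|\big\}.$$

First we show that $\Delta\le\gamma$. Let $X$ have parameter $Y$ in (1), with $j\ge1$, and put $z=V_0^\top e_r$. The condition $\Pi U_0h\in{\rm span}(w)$ imposes $n-r$ linear equations on $h\in\mathbb R^{n-r+j}$, so it has a unit solution $h$.

Since $\|Yz\|_2\le\|z\|_2\le1$, there is an $s$ with $|s|\le1$ and $\|Yz+sh\|_2=\|z\|_2$. Choose a semi-orthogonal $Y'$ with $Y'z=Yz+sh$. The corresponding CM point $V'$ has $\Pi(V'-X)e_r=s\,\Pi U_0h$. This is a multiple of $w$ of length at most one, so $\|V'-X\|\le\gamma$.

Next, $\|X\|=\|\Pi Xe_r\|_2$ whenever $|w^\top\Pi Xe_r|\le\gamma\|\Pi Xe_r\|_2$. For a fixed $X$ and a uniformly random $w$, this condition fails with probability at most $2e^{-p\gamma^2/2}$.

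Run the algorithm with the answers $\|\Pi Xe_r\|_2$. Its queries and its output $V$ are then independent of $w$. With probability at least $1/2$, all of these at most $Q+1$ matrices satisfy the condition, and the run agrees with the run on the true seminorm. Hence there is a fixed $w$ for which $\|V\|=\|\Pi Ve_r\|_2$ with probability at least $1/2$.

Consider this event. Let $v_l$ be the columns of $V$, and put
$$\beta=\sum_{l<r}(1-v_{ll})=\tfrac12\sum_{l<r}\|v_l-e_l\|_2^2.$$
For $l<r$ we have $e_l^\top v_r=(e_l-v_l)^\top v_r$. It follows that $\|\Pi v_r\|_2\ge\|\Pi v_r\|_2^2\ge1-2\beta$. Thus
$$f(V)\ge\max\{1-2\beta,0\}+\beta\ge\tfrac12.$$
On the other hand, $f_{\rm rel}=0$, attained at $[e_1,\ldots,e_{r-1},0]$. ∎

## 6 Conclusion

We compared the loss incurred in returning from the convex hull to a CM set with the loss that is unavoidable in the worst case. The findings are as follows.

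1. For smooth objectives, the EXPP homotopy is within a logarithmic factor on every CM set. The constant modulus property is what makes the proof work, through Lemma 1.
2. For arbitrary norms, a logarithmic factor is achievable on every thin set, including unit-modulus vectors, orthogonal matrices and projection matrices.
3. Some restriction of this kind is necessary. For semi-orthogonal matrices, the best factor is $\sqrt{n-r+1}$ up to logarithms.

The constants in Theorems 2 and 3 are large, and we make no claim that the random step is practical. We have not determined the optimal powers of the logarithms.

## Appendix

### A Proof of Lemma 3

All volumes and polars are taken in $\mathcal E$. We first show that
$$\tfrac34\,k!\,|\mathcal G_\sigma^\circ|\le Z(\sigma)\le e^k\,k!\,|\mathcal G_\sigma^\circ|.\tag{11}$$
Let $h$ be the support function of $\mathcal G_\sigma$. Then $\int e^{-h}=k!\,|\mathcal G_\sigma^\circ|$, and $h$ has mean $k$ under the density proportional to $e^{-h}$. The upper bound follows from $\varphi_\sigma\ge h-k$.

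For the lower bound, take $u\in\mathcal G$ with $\|u\|_\psi=s\sigma$. If $s\le1$, the objective defining $\varphi_\sigma(g)$ is at most $h(g)$. If $s>1$, then $u/s\in\mathcal G_\sigma$, so the objective is at most $sh(g)-ks^2\le h(g)^2/(4k)$. Hence $\varphi_\sigma\le h$ on the set $\{h\le4k\}$. This set has probability at least $3/4$ by Markov's inequality, which proves (11).

Now put
$$\mathcal A=\mathcal G_{t\rho},\qquad \mathcal D=\mathcal A-\mathcal A,\qquad \mathcal Q=\{u\in\mathcal D\mid\|u\|_\psi\le\rho\}.$$
We may take the covering sets to be closed subsets of $\mathcal A$. One of them has volume at least $|\mathcal A|/M$, and a translate of it lies in $\mathcal Q$. The Rogers–Shephard inequality $|\mathcal D|\le4^k|\mathcal A|$ then gives $|\mathcal D|\le4^kM|\mathcal Q|$.

Both $\mathcal D$ and $\mathcal Q$ are symmetric. The Santaló and Bourgain–Milman inequalities [22] give $|\mathcal Q||\mathcal Q^\circ|\le c^k|\mathcal D||\mathcal D^\circ|$. Hence $|\mathcal Q^\circ|\le c^kM|\mathcal D^\circ|$.

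Choose a maximal set $\mathcal N\subset\mathcal Q^\circ$ for which the translates $z+\mathcal D^\circ$, $z\in\mathcal N$, are disjoint. Since $\mathcal D^\circ\subseteq\mathcal Q^\circ$, these translates lie in $2\mathcal Q^\circ$, so $\mathcal N$ has at most $c^kM$ elements. Maximality gives $\mathcal Q^\circ\subseteq\mathcal N+2\mathcal D^\circ$.

Finally, $\mathcal G_\rho=\mathcal A\cap\mathcal Q$ and $\mathcal D^\circ\subseteq\mathcal A^\circ$. Therefore
$$\mathcal G_\rho^\circ={\rm conv}(\mathcal A^\circ\cup\mathcal Q^\circ)\subseteq\mathcal A^\circ+\mathcal Q^\circ\subseteq\mathcal N+3\mathcal A^\circ.$$
Thus $|\mathcal G_\rho^\circ|\le c^kM|\mathcal G_{t\rho}^\circ|$, and (11) completes the proof. ∎

### B Proof of Lemma 4

We use two known results.

- *Milman's theorem* [22]. For every symmetric convex body in $\mathbb R^k$, there is an ellipsoid such that each of the two bodies is covered by $c^k$ translates of the other.
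- *Milnor's bound* [24]. A real algebraic subset of $\mathbb R^k$ defined by polynomials of degree at most $D$ has at most $(2D)^k$ connected components.

A unit cube and a Euclidean ball of radius $\sqrt k$ also cover each other with $c^k$ translates, by a volume comparison. After a linear change of coordinates, it therefore suffices to cover the part of $\mathcal W$ in a cube of side $t$ by $(cD)^kt^d$ unit cubes. We follow Vitushkin's counting argument; see [25].

The projection of $\mathcal W$ onto any $d+1$ coordinates has measure zero. We can therefore translate the unit grid so that $\mathcal W$ meets no grid flat of codimension greater than $d$. The cells meeting the given cube are bounded by at most $4t$ grid hyperplanes in each direction. These hyperplanes form at most $2^k(4t)^d$ flats of codimension at most $d$.

Suppose that one of these closed cells meets $\mathcal W$, and choose a minimal face of it that meets $\mathcal W$. The flat spanned by this face has codimension at most $d$. The relative boundary of the face avoids $\mathcal W$, so its relative interior contains a whole connected component of the intersection of $\mathcal W$ with that flat.

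By Milnor's bound, each flat is spanned by at most $(2D)^k$ such faces. Each face belongs to at most $2^k$ cells. The number of cells is thus at most $(32D)^kt^d$. ∎

### C Approximate Primitives

We work in real arithmetic with spectral decompositions. Convex minimization to accuracy $\zeta$, and log-concave sampling to total variation distance $\zeta$, take time polynomial in the dimension, in $\ln(1/\zeta)$, and in the logarithm of the ratio of outer to inner radii [26, 27]. Both $\psi$ and $\varphi_\sigma$ are evaluated by convex minimization, and strong convexity lets us compute $u(g)$ to any accuracy.

An approximate maximizer may narrowly miss the face of the exact one. The following correction handles this. Given $\xi>0$, we can choose $\zeta\le\xi$, with $\ln(1/\zeta)$ polynomial in the input size and $\ln(1/\xi)$, so that any $y$ in the hull can be moved by at most $\xi$ in Euclidean norm to a point $y'\in\mathcal F(y)$ satisfying
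$$d(y')\le d(z)\qquad\text{for every }z\in{\rm conv}(\mathcal V)\text{ with }\|z-y\|_2\le\zeta.$$

1. *Binary sets whose hull is given by explicit integer inequalities,* as in [1]. Write $y$ as a convex combination of at most $N+1$ vertices. A vertex outside $\mathcal F(z)$ has slack at least one in an inequality tight at $z$. Its weight is therefore at most $W\zeta$, where $W$ bounds the Euclidean norms of the coefficient vectors. Delete all weights of at most $W\zeta$ and renormalize.
2. *Phase sets.* For MPSK, move each coordinate to a polygon vertex within $\zeta$ if there is one. Move every other coordinate within $\zeta$ of the boundary onto the boundary.
3. *Semi-orthogonal matrices.* Raise all singular values of at least $1-\zeta$ to one. Weyl's inequality gives the dimension bound.
4. *Projection matrices.* Round the eigenvalues within $\zeta$ of zero or one, and restore the trace using the others.
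5. *Cartesian products.* Treat each factor separately.

We apply the correction to the input and to every candidate, and repeat it for as long as it lowers the dimension. The resulting point is at least $\zeta$ from the relative boundary of its face. This provides the inner radius needed in the next round.

Choose $\xi$ so that $(N+1)(R+\eta)\xi\le\varepsilon/N$. A successful exact trial in Proposition 2 then yields a computed candidate with the same dimension bound and at most $\rho$ of additional length. In Step 2 of Section 5.1, it suffices to compute a $y(g)\in\mathcal B$ that attains half of the maximum. Only constants change, so Theorems 2 and 3 give polynomial-time algorithms for these sets.
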